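\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cP}{\mathcal{P}}

\title{A Short Proof of Asymptotic Optimality for Resource Allocation under Multi-Armed Bandit Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Burnetas, Kanavetas and Katehakis that the Z-UCB policy is asymptotically optimal for bandits with replenished resources. The loss of each block of activations is charged to a single bandit, and the lemma behind the lower bound shows that the charge per activation is almost always the reduced cost of that bandit. The original statement lists no continuity hypothesis, and we show that it is false without one. We add such a hypothesis, which holds in all three models treated by those authors, and we weaken one of their conditions.
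\end{abstract}

\section{Introduction}

Consider a controller who activates one of $k$ independent bandits in every period. An activation pays a random reward with an unknown distribution and consumes known amounts of $L$ resources. The resources arrive at a constant rate and can be stored, but not borrowed. For this model \citet{bkk25}, henceforth BKK, found a constant $M(\theta)$ such that every feasible uniformly fast policy has regret at least $(M(\theta)+o(1))\log n$. Their main theorem states that, under three conditions (C1)--(C3), a block policy called Z-UCB attains this bound. These are Theorems 5 and 6 of the arXiv version. We prove both results, for the same policy and the same constant, at every parameter value, including those with several optimal solutions.

Our statement of the main theorem has one more hypothesis than the printed one. Some addition is unavoidable, because the printed statement is false (Example 1). We add a continuity condition (C0) with three parts. BKK rely on two of them without listing them. The third, continuity of a confidence bound in its radius, is new, and Example 2 shows that neither their argument nor ours can do without it. Condition (C0) holds in all three applications of BKK. In the other direction, we need only a weak consequence of (C3).

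The lower bound for unconstrained bandits is due to \citet{lr85} and \citet{bk96}. Our change of measure and our count of estimation errors are the standard ones from that work. For a recent characterization of when the unconstrained bound is attainable we refer to \citet{ram26}. Blocks, and the expression of the regret through reduced costs, come from \citet{bkk17} for one resource and from BKK for several. Linear programming duality also gives logarithmic bounds for bandits with knapsacks, cf.\ \citet{ss21} and \citet{lsy21}. The work closest in method is \citet{lkc19}, on multiple plays under one budget constraint imposed in expectation. We take from them the idea of using the lower bound on exploration inside the proof of the upper bound. We know of no proof of the BKK theorem other than the original one.

Two things make the present proof shorter. First, for the lower bound we use only that a perturbation raises the \emph{value} of the linear program. One inequality then replaces the case analysis of the perturbed basis and its multipliers in Lemma 2 and Proposition 3 of BKK. Second, for the upper bound we work with the confidence bound directly and charge each block to the one bandit whose mean was inflated. A single short lemma replaces the separate block regret and the decompositions in their Lemma 7. The same argument accounts for resources left unused during exploration, a term that BKK assert to be $o(\log n)$ but do not estimate.

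In the sequel, Theorem \ref{th:lb} is the lower bound and Theorem \ref{th:ub} is the main theorem. Both proofs are complete by the end of Section 3. Section 4 examines the conditions in specific models, and the appendix contains the two examples.

\section{Model Formulation}

Bandit $i$ yields i.i.d.\ rewards $X^i_1,X^i_2,\ldots$ with density $f_i(\cdot\,|\theta_i)$ and finite mean $\mu_i=\mu_i(\theta_i)$, independently of the other bandits. The vector $\theta\in\Theta=\Theta_1\times\cdots\times\Theta_k$ is unknown. An activation of $i$ consumes $c^i\in\mathbb{Q}^L$, and $c^0\in\mathbb{Q}^L$ arrives in each period. As in BKK, every bandit is either \emph{cheap} ($c^i<c^0$ in all coordinates) or \emph{expensive} ($c^i>c^0$ in all coordinates), and bandit 1 is cheap.

Let $T_i(n)$ be the number of activations of $i$ in the first $n$ periods, and let $T(n)=(T_1(n),\ldots,T_k(n))$. An adaptive, possibly randomized, policy is \emph{feasible} if for all $n$
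\[
\frac{T(n)}{n}\in\cP=\Big\{x\ge 0:\ \sum_i x_i=1,\ \sum_i c^ix_i\le c^0\Big\}.
\]

\subsection{The Linear Program Under Known Parameters}

By duality, the best average reward for the means $\mu=(\mu_1,\ldots,\mu_k)$ is
\[
z(\mu)=\max_{x\in\cP}\mu\cdot x=\min\{c^0\cdot g+g_{L+1}:\ g\in\mathbb{R}_+^L,\ c^i\cdot g+g_{L+1}\ge\mu_i \text{ for all } i\}.
\]
For a given $\theta$ and an optimal dual solution $(g,g_{L+1})$, write
\[
z^*=z(\mu),\qquad \Delta(x)=z^*-\mu\cdot x,\qquad \phi_i=c^i\cdot g+g_{L+1}-\mu_i\ge 0 .
\]
BKK identify each basis with its basic solution, that is, they work with nondegenerate solutions. From this convention we retain only that \emph{the reduced costs $\phi_i$ are the same for every dual optimum}, which makes the constant $M(\theta)$ below unambiguous. The primal optimum need not be unique.

\begin{lemma}\label{lem:lp}
(i) $\Delta(x)\ge\sum_i\phi_ix_i$ for all $x\in\cP$.

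(ii) If $\mu'$ is obtained from $\mu$ by raising $\mu_\alpha$ by more than $\phi_\alpha$, then $z(\mu')>z^*$.
\end{lemma}

\begin{proof}
(i) The difference of the two sides is $g\cdot(c^0-\sum_ic^ix_i)\ge0$.

(ii) A dual optimum for $\mu'$ is dual feasible for $\mu$. If $z(\mu')\le z^*$ it is also optimal for $\mu$, and its constraint for bandit $\alpha$ gives $\mu'_\alpha\le\mu_\alpha+\phi_\alpha$, a contradiction.
\end{proof}

\section{Optimal Policies Under Unknown Parameters}

\subsection{The Regret and Its Lower Bound}

The regret of a policy $\pi$ is
\[
R_\pi(\theta,n)=E_\theta\big[\,nz^*-\mu\cdot T(n)\,\big].
\]
For a feasible policy the quantity in brackets is nonnegative. A feasible policy is \emph{uniformly fast} (f-UF) if $R_\pi(\theta,n)=o(n^a)$ for all $a>0$ and all $\theta\in\Theta$.

Let $I$ denote the Kullback--Leibler divergence. With $\inf\emptyset=\infty$, $1/\infty=0$ and $1/0=\infty$, define
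\begin{equation}\label{eq:K}
K_\alpha=\inf\{I(\theta_\alpha,\theta'_\alpha):\ \theta'_\alpha\in\Theta_\alpha,\ \mu_\alpha(\theta'_\alpha)>\mu_\alpha+\phi_\alpha\},
\qquad
M(\theta)=\sum_{\alpha:\,\phi_\alpha>0}\frac{\phi_\alpha}{K_\alpha}.
\end{equation}
Let $D(\theta)$ consist of the bandits with $\phi_\alpha>0$ for which the set in Eq.~\eqref{eq:K} is nonempty. Only these contribute to $M(\theta)$. Note, however, that $K_\alpha$ is defined for every bandit, and that the next lemma also covers those with $\phi_\alpha=0$.

\begin{lemma}\label{lem:lb}
If $\pi$ is f-UF and $K_\alpha<\kappa<\infty$, then $P_\theta\big(T_\alpha(n)\le(\log n)/\kappa\big)\to0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Choose $\theta'_\alpha$ in the set of Eq.~\eqref{eq:K} and $\lambda$ with $I(\theta_\alpha,\theta'_\alpha)<\lambda<\kappa$. Let $\theta'$ be $\theta$ with $\theta_\alpha$ replaced by $\theta'_\alpha$, and let $\mu'$ be its vector of means. Put $s=\lfloor(\log n)/\kappa\rfloor$ and $A=\{T_\alpha(n)\le s\}$. Feasibility gives $\mu\cdot T(n)\le nz^*$, so on $A$
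\[
nz(\mu')-\mu'\cdot T(n)\ \ge\ n\,(z(\mu')-z^*)-(\mu'_\alpha-\mu_\alpha)\,s .
\]
The right side grows linearly in $n$, by Lemma \ref{lem:lp}(ii). The left side is always nonnegative and has mean $R_\pi(\theta',n)$ under $\theta'$. By Markov's inequality, $P_{\theta'}(A)=o(n^{a-1})$ for every $a>0$.

The event $A$ says that an $(s+1)$st activation of $\alpha$ is not made by period $n$. It therefore depends on the rewards of $\alpha$ only through $X^\alpha_1,\ldots,X^\alpha_s$. If $\Lambda_s$ is the log likelihood ratio of $\theta_\alpha$ to $\theta'_\alpha$ for these $s$ rewards, then
\[
P_\theta(A)\le P_\theta(\Lambda_s>\lambda s)+e^{\lambda s}P_{\theta'}(A).
\]
The first term tends to $0$ by the law of large numbers. The second does because $e^{\lambda s}\le n^{\lambda/\kappa}$ and $\lambda<\kappa$.
\end{proof}

\begin{theorem}\label{th:lb}
Every f-UF policy satisfies $\displaystyle\liminf_{n\to\infty}R_\pi(\theta,n)/\log n\ge M(\theta)$ for all $\theta\in\Theta$.
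\end{theorem}

\begin{proof}
By Lemma \ref{lem:lp}(i), $R_\pi(\theta,n)\ge\sum_\alpha\phi_\alpha E_\theta T_\alpha(n)$. By Lemma \ref{lem:lb}, $E_\theta T_\alpha(n)\ge(1-o(1))(\log n)/\kappa$ for every finite $\kappa>K_\alpha$.
\end{proof}

\subsection{Blocks and Their Regret}

A vertex $x$ of $\cP$ is rational. Let $h(x)$ be the least common denominator of its coordinates. The \emph{linear programming block} LPB$(x)$ activates each bandit $i$ exactly $h(x)x_i$ times, the cheap bandits first. During the block the stock of every resource first rises and then falls, and it ends no lower than it began. The \emph{initial sampling block} (ISB) activates every bandit a fixed positive number of times, after enough activations of bandit 1 to pay for this. Hence an ISB followed by any sequence of LPBs is feasible.

From now on a block means an LPB, and $H$ is the largest block length. The \emph{start time} $t$ of a block is the number of periods that precede it. For any policy of this form,
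\begin{equation}\label{eq:block}
R_\pi(\theta,n)=E_\theta\sum h(x)\Delta(x)+O(1),
\end{equation}
where the sum runs over the blocks LPB$(x)$ with $t<n$. A random set of blocks is \emph{negligible} if the expected number of its members with $t<n$ is $o(\log n)$. Such a set contributes $o(\log n)$ to Eq.~\eqref{eq:block}.

\subsection{Asymptotic Optimality of the Block UCB Policy}

Let $\hat\theta_i^s$ be an estimate of $\theta_i$ based on the first $s$ rewards of bandit $i$. The confidence bound of radius $r\ge0$ around an estimate $\eta$ is
\[
v_i(\eta,r)=\sup\{\mu_i(\theta'_i):\ \theta'_i\in\Theta_i,\ I(\eta,\theta'_i)\le r\}.
\]
It is nondecreasing in $r$, and $v_i(\eta,0)=\mu_i(\eta)$. If estimates can fall outside $\Theta_i$, any extension of $\mu_i$ and $v_i$ with these two properties may be used. At a start time $t$ put $\hat\theta_i=\hat\theta_i^{T_i(t)}$, $\hat\mu_i=\mu_i(\hat\theta_i)$ and
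\[
U_t(x,\alpha)=\sum_{i\ne\alpha}x_i\hat\mu_i+x_\alpha\,v_\alpha\Big(\hat\theta_\alpha,\frac{\log t}{T_\alpha(t)}\Big).
\]
The index of bandit $\alpha$ is $u_\alpha=\max_{x\in\cP}U_t(x,\alpha)$, the value of the estimated linear program with only $\alpha$ inflated. Let $U^*_t=\max_\alpha u_\alpha$.

\begin{center}
\fbox{\parbox{0.92\linewidth}{
\textbf{Z-UCB policy $\pi^0$}

\smallskip
\textbf{Step 1} Run the ISB.

\smallskip
\textbf{Step 2} At each start time $t$, choose a vertex $x$ and a bandit $\alpha$ with $x_\alpha>0$ and $U_t(x,\alpha)=U^*_t$, breaking ties arbitrarily. Run LPB$(x)$.
}}
\end{center}
We say that the chosen block has \emph{type} $(x,\alpha)$ and \emph{leader} $\alpha$.

\medskip
\noindent{\bf Remark 1} This is the policy of BKK. Requiring $x_\alpha>0$ excludes no maximizing vertex, since $U_t(x,\alpha)\ge\hat\mu\cdot x$ with equality when $x_\alpha=0$. BKK compute $u_\alpha$ only when the inflation of $\hat\mu_\alpha$ exceeds the estimated reduced cost, and they use the estimated optimum if there is no such $\alpha$. For the omitted bandits the estimated dual optimum remains feasible, so $u_\alpha$ has its least possible value $z(\hat\mu)$. The omission is thus only a way of breaking ties.

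\medskip
Let $J_\alpha(\epsilon)$ be the infimum in Eq.~\eqref{eq:K} with $\phi_\alpha$ replaced by $\phi_\alpha-\epsilon$. All conditions below are imposed at every $\theta\in\Theta$. Those of BKK read as follows.

\begin{description}
\item[(C1)] If $\phi_\alpha>0$ and $\alpha\notin D(\theta)$, then $J_\alpha(\epsilon)\to\infty$ as $\epsilon\downarrow0$.
\item[(C2)] For all $i$ and $\epsilon>0$, $P_\theta(|\hat\theta_i^s-\theta_i|>\epsilon)=o(1/s)$.
\item[(C3)] For all $i$ and $\epsilon>0$, $P_\theta(u_i\le z^*-\epsilon\text{ with the estimates of some block }j\le l)=o(1/l)$.
\end{description}
We add the following continuity condition.
\begin{description}
\item[(C0)] Each $v_i$ is finite, and (a) $v_i(\cdot,r)$ is continuous at $\theta_i$ for every $r\ge0$; (b) $J_\alpha(\epsilon)\to K_\alpha$ as $\epsilon\downarrow0$ for $\alpha\in D(\theta)$; (c) $v_i(\theta_i,\cdot)$ is continuous on $[0,\infty)$.
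\end{description}
Of (C3) we need only the case $j=l$, which after summation over $l\le n$ gives:
\begin{description}
\item[(C3$^*$)] For every $\epsilon>0$, the blocks with $U^*_t\le z^*-\epsilon$ are negligible.
\end{description}

\noindent{\bf Remark 2} BKK rely on continuity in the estimate in their Remark 3, and they take (b) for granted at the end of their Lemma 7. In (a), upper semicontinuity would suffice for Theorem \ref{th:ub}. Part (c) does not appear in BKK.

\medskip
Put $w_\alpha(r)=v_\alpha(\theta_\alpha,r)-\mu_\alpha$. Under (C0) this function is continuous, with $w_\alpha(0)=0$. For $\kappa>0$, call a block with leader $\alpha$ \emph{$\kappa$-exploring} if $T_\alpha(t)\le(\log t)/\kappa$. By looking at the last such block we see that, on every sample path,
\begin{equation}\label{eq:count}
\parbox{0.8\linewidth}{the $\kappa$-exploring blocks with leader $\alpha$ and $t<n$ together contain at most $(\log n)/\kappa+H$ activations of $\alpha$.}
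\end{equation}
Every block activates its leader, so this also bounds their number.

\begin{lemma}\label{lem:ub}
Assume (C0) and (C2), and fix a type $(x,\alpha)$ and $\kappa>0$.

(i) If $\gamma>\mu\cdot x+x_\alpha w_\alpha(\kappa)$, then outside a negligible set every block of this type with $U_t^*>\gamma$ is $\kappa$-exploring.

(ii) If (C3$^*$) holds and $x_\alpha w_\alpha(\kappa)<\Delta(x)$, then outside a negligible set every block of this type is $\kappa$-exploring.
\end{lemma}

\begin{proof}
(i) A block of type $(x,\alpha)$ that has $U_t^*>\gamma$ and is not $\kappa$-exploring satisfies
\[
\gamma<\sum_{i\ne\alpha}x_i\,v_i(\hat\theta_i,0)+x_\alpha\,v_\alpha(\hat\theta_\alpha,\kappa).
\]
At $\hat\theta=\theta$ the right side is continuous and less than $\gamma$. So, for a fixed $\xi>0$, some bandit $i$ with $x_i>0$ has $|\hat\theta_i-\theta_i|>\xi$. Distinct blocks that activate $i$ have distinct values of $T_i(t)$. Hence the expected number of blocks with $t<n$ that activate a bandit with an error above $\xi$ is at most
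\begin{equation}\label{eq:err}
\sum_i\sum_{s<n}P_\theta(|\hat\theta_i^s-\theta_i|>\xi)=o(\log n).
\end{equation}

(ii) Here $\gamma$ can be taken below $z^*$, and then the blocks with $U^*_t\le\gamma$ are negligible.
\end{proof}

\begin{theorem}\label{th:ub}
Assume (C0), (C1), (C2), and either (C3) or merely (C3$^*$). Then $\pi^0$ is f-UF and
\[
\lim_{n\to\infty}\frac{R_{\pi^0}(\theta,n)}{\log n}=M(\theta)\quad\text{for all }\theta\in\Theta .
\]
\end{theorem}

\begin{proof}
There are finitely many types $(x,\alpha)$, and only those with $\Delta(x)>0$ contribute to Eq.~\eqref{eq:block}. For each of them Lemma \ref{lem:ub}(ii) applies with a small $\kappa$. By Eq.~\eqref{eq:count} the regret is $O(\log n)$ at every $\theta$. Thus $\pi^0$ is f-UF, and Lemma \ref{lem:lb} and Theorem \ref{th:lb} apply to it. It remains to prove the upper bound. Lemma \ref{lem:lp}(i) gives $\Delta(x)\ge\phi_\alpha x_\alpha$, so there are two cases.

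\smallskip
\emph{Case 1: $\Delta(x)>\phi_\alpha x_\alpha$.} We show that the blocks of this type are negligible. By Eq.~\eqref{eq:K}, $w_\alpha(r)\le\phi_\alpha$ for $r<K_\alpha$. If $K_\alpha=\infty$, Lemma \ref{lem:ub}(ii) therefore applies with arbitrarily large $\kappa$, and Eq.~\eqref{eq:count} proves the claim.

If $K_\alpha<\infty$, then $w_\alpha(K_\alpha)\le\phi_\alpha$, by continuity or because $w_\alpha(0)=0$. By continuity again, Lemma \ref{lem:ub}(ii) applies with some $\kappa>K_\alpha$, so it suffices to count $\kappa$-exploring blocks. Let $n_s=\lceil e^{\kappa s}\rceil$. At most one such block has $T_\alpha(t)=s$. If it exists then $t\ge n_s$, whence $T_\alpha(n_s)\le s\le(\log n_s)/\kappa$. The expected number of these blocks with $t<n$ is thus at most
\[
\sum_{1\le s\le(\log n)/\kappa}P_\theta\Big(T_\alpha(n_s)\le\frac{\log n_s}{\kappa}\Big).
\]
The terms tend to $0$ as $s\to\infty$ by Lemma \ref{lem:lb}, so the sum is $o(\log n)$.

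\smallskip
\emph{Case 2: $\Delta(x)=\phi_\alpha x_\alpha>0$.} Such a block loses $h(x)\Delta(x)=\phi_\alpha h(x)x_\alpha$, which is exactly $\phi_\alpha$ per activation of its leader. Since $w_\alpha(r)<\phi_\alpha$ for small $r>0$, we have $K_\alpha>0$. Fix any $\kappa_\alpha\in(0,K_\alpha)$. By (C0)(b) or (C1), $J_\alpha(\epsilon)>\kappa_\alpha$ for some $\epsilon>0$, and so $w_\alpha(\kappa_\alpha)\le\phi_\alpha-\epsilon$. Hence Lemma \ref{lem:ub}(ii) applies with $\kappa_\alpha$ to every type of this case with leader $\alpha$.

\smallskip
Combining the two cases with Eqs.~\eqref{eq:block} and \eqref{eq:count}, we obtain
\[
R_{\pi^0}(\theta,n)\le\sum_{\alpha:\,\phi_\alpha>0}\phi_\alpha\,\frac{\log n}{\kappa_\alpha}+o(\log n).
\]
Divide by $\log n$, let $n\to\infty$, and then let $\kappa_\alpha\uparrow K_\alpha$.
\end{proof}

\section{Applications}

This section is not needed for the proofs above. It shows that (C0) excludes none of the models of BKK, and that the hypotheses of Theorem \ref{th:ub} can be met.

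Conditions (C0) and (C1) hold whenever each $v_i$ is finite, continuous, and strictly increasing in $r$. Indeed, $\kappa<K_\alpha$ then implies $w_\alpha(\kappa)<\phi_\alpha$, so that $\kappa\le J_\alpha(\epsilon)\le K_\alpha$ for small $\epsilon$. Condition (C3$^*$) can be reduced to the single-bandit condition (A3) of \citet{bk96}, as follows. The proof is in the appendix.

\begin{proposition}\label{prop:c3}
Suppose that all basic feasible solutions are nondegenerate, that (C0) and (C2) hold, and that $\hat\theta_i^s\to\theta_i$ almost surely for every $i$. Then (C3$^*$) holds provided that, for all $i$ and $\epsilon>0$,
\begin{equation}\label{eq:A3}
P_\theta\big(v_i(\hat\theta_i^s,(\log t)/s)\le\mu_i-\epsilon\ \text{ for some } s\le t\big)=o(1/t).
\end{equation}
\end{proposition}

\subsection{Normal Distributions with Known Variances}

Use sample means and $v_i(\eta,r)=\eta+\sigma_i\sqrt{2r}$. Then (C0), (C1) and (C2) hold. With $d=\epsilon/\sigma_i$, the normal tail bound shows that the probability in Eq.~\eqref{eq:A3} is at most
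\begin{equation}\label{eq:gauss}
\sum_{s\ge1}e^{-(\sqrt{2\log t}+d\sqrt s)^2/2}\le\frac{e^{-d\sqrt{2\log t}}}{t}\sum_{s\ge1}e^{-d^2s/2}=o(1/t).
\end{equation}
Thus, for nondegenerate costs, $R_{\pi^0}(\theta,n)/\log n\to\sum_{\alpha:\phi_\alpha>0}2\sigma_\alpha^2/\phi_\alpha$.

\medskip
\noindent{\bf Remark 3} The passage from (C3) to (C3$^*$) matters here. Take two bandits with unit variances, vertices $(1,0)$ and $(\frac12,\frac12)$, and one initial observation of each. With probability $t^{-1/2+o(1)}$, both observations lie more than $\epsilon+\sqrt{(\log t)/2}$ below their means. These first estimates then give $u_2\le z^*-\epsilon$, even with radius $\log t$. So (C3) as printed fails in this model, while (C3$^*$) holds.

\subsection{Normal Distributions with Unknown Variances}

Here $v_i((\mu,\sigma^2),r)=\mu+\sigma\sqrt{e^{2r}-1}$. For $\sigma>0$ this is continuous and strictly increasing in $r$, so (C0) and (C1) hold.

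\subsection{Discrete Distributions with Finite Support}

Let $\Theta_i$ be the set of positive probability vectors on at least two known rewards. The mean is linear and $I$ is jointly convex, so $v_i$ is jointly concave and hence continuous on $\Theta_i\times(0,\infty)$. Pinsker's inequality gives continuity at $r=0$. As $r\to\infty$, $v_i(\theta_i,r)$ tends to the largest reward. It never reaches it, because each divergence ball is a compact subset of $\Theta_i$. Being concave and nondecreasing in $r$, it is then strictly increasing. So (C0) and (C1) hold.

\section{Conclusions}

The optimality of Z-UCB rests on two facts. A block that loses more than $w_\alpha(\kappa)$ per activation of its leader is essentially used only while $T_\alpha(t)\le(\log t)/\kappa$. For $\kappa>K_\alpha$, a uniformly fast policy is rarely in that state. The first fact limits the amount of exploration, and the two together fix its price at the reduced cost.

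\appendix
\section{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:c3}]
Let $x$ be a suboptimal vertex. By nondegeneracy, one simplex pivot gives a vertex $x'$ with $\mu\cdot x'=\mu\cdot x+2\delta$, $\delta>0$, that uses only the bandits of $x$ and at most one other. Let $\beta$ be that other bandit, or any bandit if there is none. By Eqs.~\eqref{eq:err} and \eqref{eq:A3}, outside a negligible set a block LPB$(x)$ has $\hat\mu_i>\mu_i-\delta$ whenever $x_i>0$, and the confidence bound of $\beta$ exceeds $\mu_\beta-\delta$. Then $U_t^*\ge U_t(x',\beta)>\mu\cdot x+\delta$. Apply Lemma \ref{lem:ub}(i) with $\gamma=\mu\cdot x+\delta$ and a small $\kappa$. By Eq.~\eqref{eq:count} there is a constant $C$ such that, apart from a negligible set, at most $C\log n$ suboptimal blocks start before $n$.

In particular, the expected number of suboptimal blocks is $o(n)$. By Fatou's lemma, almost surely some optimal vertex $x^*$ is used infinitely often, and then $U^*_t\ge\hat\mu\cdot x^*\to z^*$. So the total number $N$ of blocks with $U_t^*\le z^*-\epsilon$ is almost surely finite. Those among them that use an optimal vertex $x$ have $\hat\mu\cdot x\le\mu\cdot x-\epsilon$, and are negligible by Eq.~\eqref{eq:err}. Of the others, apart from a negligible set, at most $\min(N,C\log n)$ start before $n$. Finally, $E_\theta\min(N,C\log n)=o(\log n)$ by bounded convergence.
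\end{proof}

Both examples below have $k=3$, $L=1$, $c^0=2$ and $(c^1,c^2,c^3)=(1,1,3)$. The sets $\Theta_1$ and $\Theta_3$ are singletons, with $\mu_1=2$ and $\mu_3=4$. When $\mu_2=1$, the optimal vertex is $(\frac12,0,\frac12)$, with $z^*=3$ and $\phi_2=1$. Whenever the confidence bound of bandit 2 exceeds $4$, policy $\pi^0$ activates bandit 2 alone. This leaves one unit of resource unused and loses $2=2\phi_2$.

\medskip
\noindent{\bf Example 1} (\emph{(C1)--(C3) alone do not suffice.})
Let $\Theta_2=\{0,1,\frac12,\frac13,\ldots\}$. Bandit 2 pays the constant $1$ if $\theta_2=0$, and the constant $5+\theta_2$ otherwise. One observation reveals $\theta_2$, so we may take $\hat\theta_2^s=\theta_2$ if $\theta_2>0$ and $\hat\theta_2^s=1/s$ if $\theta_2=0$. Then (C2) holds. Distinct parameters are at infinite divergence, so (C1) holds and $M\equiv0$. No mean is ever underestimated, so the events in (C3) are empty for all $i$ and $\theta$. Yet at $\theta_2=0$ we always have $\hat\mu_2>5$, and the regret is $2n+O(1)$.

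\medskip
\noindent{\bf Example 2} (\emph{A jump in the radius can double the regret.})
Let bandit 2 be normal with variance $1$ and mean $\theta_2\in\Theta_2=(0,\frac32]\cup(4,\infty)$. Use the sample mean $\eta$, and admit $\eta$ itself as a candidate in the definition of $v_2$. Then $v_2(\eta,r)=\eta+\sqrt{2r}$ when this number exceeds $4$. Otherwise $v_2(\eta,r)\le\max(\eta,\frac32)$.

Conditions (C0)(b), (C1) and (C2) are immediate. The mean and the divergence $J_2$ vary continuously with the estimate, which is the continuity that BKK rely on. If $\theta_2\le\frac32$, every index is at least $3=z^*$, so the events in (C3) are empty. If $\theta_2>4$, then $z^*=\theta_2$ and $U_t^*$ is at least the confidence bound of bandit 2, so Eq.~\eqref{eq:gauss} with $\epsilon<\theta_2-4$ gives (C3$^*$). Thus (C3$^*$) holds at every $\theta$.

Now let $\theta_2=1$, so that $K_2=9/2$ and $M(\theta)=2/9$. Bandit 2 is activated infinitely often, since otherwise its confidence bound would tend to infinity. Hence $\eta\to1$ almost surely. From some time on, bandit 2 is therefore used only alone, and exactly when $T_2(t)<2(\log t)/(4-\eta)^2$. It follows that $T_2(n)/\log n\to2/9$ almost surely, and Fatou's lemma gives
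\[
\liminf_{n\to\infty}\frac{R_{\pi^0}(\theta,n)}{\log n}\ge\frac49=2M(\theta).
\]
The excess is the value of the unused resource. The argument of BKK invokes (C1)--(C3) only at the true parameter, where all three hold here. So their $o(\log n)$ claim for this term cannot be derived in that way without a further hypothesis such as (C0)(c).

\end{document}
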